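# ON THE SMALLEST BANDWIDTH FOR VARIANCE STABILIZATION OF THE NADARAYA–WATSON ESTIMATE OF A POISSON REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive Poisson regression function $\lambda$ with bounded second derivative is observed on an equispaced grid. We ask when some transformation of the Nadaraya–Watson estimate estimates $2\sqrt\lambda$ so that the normalized integrated error on $[a,1-a]$ has a standard Wiener limit for every such $\lambda$. For an even, compactly supported density kernel of bounded variation, and bandwidths with $nb_n\to\infty$, $nb_n^4\to0$, this is possible if and only if $nb_n/\log n\to\infty$. Necessity holds for all estimates that use only the observations within distance $b_n$. For a general target $F(\lambda)$ and $nb_n\sim\kappa\log n$, the supremum of the rate exponents $r\le 1/2$ that such estimates attain for all $\lambda$ is $\min(1/2,h\sqrt{8\kappa})$. Here $\{|\operatorname{Im}\sqrt z|<h\}$ is the largest region of this form to which $F$ extends holomorphically.

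2020 *Mathematics Subject Classification.* Primary 62G08; Secondary 60F17, 41A10.

*Key words and phrases.* Poisson regression; Nadaraya–Watson estimate; Variance stabilization; Wiener process; Analytic continuation.

Let $Y_1,\dots,Y_n$ be independent Poisson variables with means $\lambda(x_i)$, where $x_i=(2i-1)/(2n)$ and the function $\lambda$ is unknown. Its Nadaraya–Watson estimate is

$$\widehat\lambda_n(x)=\sum_{i=1}^nK\Big(\frac{x-x_i}{b_n}\Big)Y_i\Big/\sum_{i=1}^nK\Big(\frac{x-x_i}{b_n}\Big).$$

We fix $I=[a,1-a]$, $0<a<1/2$, write $b=b_n$ and $M=nb_n$, and assume throughout:

$1^0$. $K$ is an even probability density of bounded variation, vanishing outside $(-1,1)$;

$2^0$. $nb_n\to\infty$ and $nb_n^4\to0$;

$3^0$. $\lambda$ is positive on $[0,1]$ and has a bounded second derivative.

Babilua and Nadaraya [2] showed that if also $nb_n^2\to\infty$, then

$$\sqrt n\int_a^t\frac{\widehat\lambda_n(x)-\lambda(x)}{\sqrt{\lambda(x)}}\,dx\xrightarrow{d}W(t-a)\quad\text{in }C(I),$$

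where $W$ is a standard Wiener process. The weight in this integral is unknown, but the integrand is the linear part of $2\widehat\lambda_n^{1/2}-2\lambda^{1/2}$. It is therefore natural to replace the weight by a transformation of the estimate. The plain square root has a bias of order $1/(nb_n)$, which is $o(n^{-1/2})$ exactly when $nb_n^2\to\infty$. How far can the bandwidth be reduced if the transformation may be chosen freely?

This paper answers that question. We call a random function $T_n(x)$, $x\in I$, *local* if it is integrable in $x$ for every sample and $T_n(x)$ depends only on $x$ and on the $Y_i$ with $|x_i-x|<b_n$. Transformations $\varphi_n(\widehat\lambda_n(x))$ are local whenever they are integrable. So are local polynomial and local likelihood estimates with the same window. For a target $F:(0,\infty)\to\mathbb R$ put

$$\Delta_n(t)=\int_a^t\big[T_n(x)-F(\lambda(x))\big]\,dx,\qquad\|\Delta_n\|=\max_{t\in I}|\Delta_n(t)|.$$

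We study the relation

$$\sqrt n\,\Delta_n(t)\xrightarrow{d}\int_a^tF'(\lambda(x))\sqrt{\lambda(x)}\,dW(x-a)\quad\text{in }C(I).\tag{1}$$

For $F(\lambda)=2\sqrt\lambda$ the limit is $W(t-a)$. Theorems 1 and 2 give the exact bandwidth condition in this case. Theorem 3 gives the exact constant for a general $F$ when $nb_n$ is of order $\log n$.

Corrections to the root transformation go back at least to Anscombe [1]. Brown, Cai and Zhou [3] reduce the bias for bins of $m$ observations to $O(m^{-2})$ and work with $m\asymp n^{1/4}$. For a single Poisson count $N$ with mean $v$, the estimate $\Gamma(N+1)/\Gamma(N+1/2)$ of $\sqrt v$ has exponentially small bias (Grassberger [5]). That device is tied to the uniform kernel. For other kernels $\widehat\lambda_n(x)$ is not a multiple of a Poisson variable, and its law changes with the position of $x$ in the grid.

Unbiased estimation of an approximating polynomial, used in our constructions, is an established method [7, 8, 13]. Polyanskiy and Wu [9] use complex analysis to locate transitions to the root-$n$ rate for linear functionals of mixing distributions, and we take that idea from them. Their bounds are minimax bounds for independent observations. Ours concern overlapping windows and fixed constant regression functions, and assume only boundedness in probability. To our knowledge, neither the criterion of Corollary 1 nor the constant of Theorem 3 has appeared before.

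Below, $n$ is large and $C$ denotes constants independent of $n$. The symbol $\mathbf E_\mu$ is expectation under $\lambda\equiv\mu$. For an integer $L\ge2$, let $\mathcal L_L$ be the class of $\lambda$ with values in $J=[1/L,L]$ and $|\lambda'|,|\lambda''|\le L$.

If $H$ has compact support and total variation $V(H)$, comparison of each term with a cell average gives

$$\Big|\sum_{j\in\mathbb Z}H(u+j/M)-M\int H\Big|\le V(H)\tag{2}$$

(compare [2, Lemma 1]). Hence the $1/n$-periodic function $\nu(u)=M^{-1}\sum_{j\in\mathbb Z}K((u-j/n)/b)$ equals $1+O(1/M)$. Put $w(u)=K(u/b)/(M\nu(u))$. Then, for $x\in I$,

$$\widehat\lambda_n(x)=\sum_iw(x-x_i)Y_i,\quad\sum_iw(x-x_i)=1,\quad n\int w=1,\quad0\le w\le C/M.$$

Taylor's formula and (2) with $H(u)=uK(u)$ give, uniformly over $x\in I$ and $\lambda\in\mathcal L_L$,

$$\mathbf E\,\widehat\lambda_n(x)=\lambda(x)+O(n^{-1}+b^2).\tag{3}$$

For a polynomial $\varphi$ define

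$$R(x)=\varphi(\widehat\lambda_n(x))-F(\lambda(x))-F'(\lambda(x))\big(\widehat\lambda_n(x)-\lambda(x)\big),$$

$$\varepsilon_n(\varphi,\lambda)=\max_{t\in I}\Big|\int_a^t\mathbf E\,R(x)\,dx\Big|+\Big(b\int_I\operatorname{Var}R(x)\,dx\Big)^{1/2}.$$

**Lemma 1.** *Let $F\in C^1(0,\infty)$ and $0<r\le1/2$. Suppose that for each $L$ there are polynomials $\varphi_{n,L}$ with $\sup_{\lambda\in\mathcal L_L}\varepsilon_n(\varphi_{n,L},\lambda)=o(n^{-r})$. Then there are polynomials $\varphi_n$, independent of $\lambda$, such that $T_n=\varphi_n(\widehat\lambda_n)$ satisfies $\|\Delta_n\|=O_P(n^{-r})$ for every $\lambda$ as in $3^0$. If $r=1/2$, it also satisfies* (1).

*Proof.* Every centered local random function $Z$ satisfies

$$\mathbf E\max_{t\in I}\Big|\int_a^tZ(x)\,dx\Big|^2\le Cb\int_I\mathbf E\,Z^2(x)\,dx.\tag{4}$$

Indeed, cut $I$ into intervals $I_j$ of length $2b$, the last possibly shorter. The integrals over the even intervals are independent, as are those over the odd ones. Apply Doob's inequality to both families, bound the square of the integral over an incomplete interval by $\sum_j(\int_{I_j}|Z|)^2$, and use $(\int_{I_j}|Z|)^2\le2b\int_{I_j}Z^2$.

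Choose $L_n\to\infty$ so slowly that the hypothesis remains true with $L=L_n$, and put $\varphi_n=\varphi_{n,L_n}$. Each $\lambda$ eventually belongs to $\mathcal L_{L_n}$, so (4) gives $\max_t|\int_a^tR|=o_P(n^{-r})$.

Put $q=F'\circ\lambda$. By (3), the remaining part of $\Delta_n(t)$ is

$$\int_a^tq(x)\sum_iw(x-x_i)\big(Y_i-\lambda(x_i)\big)\,dx+o(n^{-1/2}).$$

Replacing $q(x)$ by $q(x_i)$ changes the integrand by a centered local function of variance $o(1/M)$. By (4), the integral changes by $o_P(n^{-1/2})$, uniformly in $t$. After this replacement, $\sqrt n$ times the integral equals

$$\int nw(u)\big[V_n(t-u)-V_n(a-u)\big]\,du,\qquad V_n(t)=n^{-1/2}\sum_{x_i\le t}q(x_i)\big(Y_i-\lambda(x_i)\big).$$

By the invariance principle for independent summands with bounded fourth moments, $V_n$ converges to a continuous centered Gaussian process with independent increments and variance $\int_0^tq^2\lambda$. Since $nw$ is a probability density on $[-b,b]$, the last integral converges to the limit in (1). □

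To remove the bias, we invert the expectation operator averaged over one grid cell. For a polynomial $p$ and $x\in I$ put

$$(A_xp)(\mu)=\mathbf E_\mu\,p(\widehat\lambda_n(x)),\qquad A=n\int_a^{a+1/n}A_x\,dx.$$

Then $A_xp$ is a polynomial in $\mu$, and $A_x$ is $1/n$-periodic in $x$.

Let $G\subset\mathbb C$ be the closed region bounded by a nondegenerate ellipse. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$, with the norm $\|p\|_G=\max_G|p|$. The exterior conformal map of $G$ has bounded derivative, so Bernstein's lemma [10] gives

$$|p(z)|\le\|p\|_G\,e^{Ck\operatorname{dist}(z,G)},\qquad p\in\mathcal P_k,\ z\in\mathbb C.\tag{5}$$

By Cauchy's estimate, differentiation $D$ therefore has norm at most $Ck$ on $\mathcal P_k$.

**Lemma 2.** *There are $\delta,C>0$, depending only on $K$ and $G$, such that for large $n$ and $k\le\delta M$ the operator $A$ is invertible on $\mathcal P_k$, and on this space*

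$$\|A_x\|\le e^{Ck^2/M},\qquad\|A^{-1}-\mathrm{Id}\|\le C\,\frac{k^2}M\,e^{Ck^2/M}.$$

*Proof.* For a power series $f(s)=s+O(s^2)$, consider the umbral operator (see [11])

$$(U_fp)(z)=\sum_{j\ge0}\frac{z^j}{j!}\big[(f(D)-D)^jp\big](z).$$

It maps $\mathcal P_k$ into itself, and $U_fe^{sz}=e^{f(s)z}$ coefficientwise in $s$. Consequently $U_{f_1}U_{f_2}=U_{f_1\circ f_2}$.

Suppose that $f$ is holomorphic and $|f(s)-s|\le B$ for $|s|\le\delta_1M$. If $k/M$ is small enough, Cauchy's estimates give

$$\|f(D)-D\|\le B\sum_{j\ge2}\Big(\frac{Ck}{\delta_1M}\Big)^j\le CB\,\frac{k^2}{M^2}.$$

Since $G$ is bounded, it follows that

$$\|U_f-\mathrm{Id}\|\le\exp(CBk^2/M^2)-1.\tag{6}$$

The Poisson moment generating function shows that $A_x=U_{f_x}$, where $f_x(s)=\sum_i(e^{sw(x-x_i)}-1)$. Put

$$\Psi(\tau)=\int(e^{\tau K(u)}-1)\,du=\tau+O(\tau^2).$$

From (2) and $\nu=1+O(1/M)$ we get

$$f_x(s)=M\Psi(s/M)+O(1),\qquad|s|\le M,$$

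uniformly in $x$. Let $\tilde f(s)=M\Psi^{-1}(s/M)$, with the local inverse at zero. For a small fixed $\delta_1$ and $|s|\le\delta_1M$,

$$|f_x(s)-s|\le CM,\qquad|\tilde f(s)-s|\le CM,\qquad|\tilde f(f_x(s))-s|\le C.$$

By (6), both $A_x$ and $U_{\tilde f}$ are within $e^{Ck^2/M}-1$ of the identity. Moreover,

$$U_{\tilde f}A=n\int_a^{a+1/n}U_{\tilde f\circ f_x}\,dx$$

is within $Ck^2/M^2$ of the identity. For small $\delta$ it is invertible, and its inverse obeys a bound of the same form. The formula $A^{-1}=(U_{\tilde f}A)^{-1}U_{\tilde f}$ completes the proof. □

**Theorem 1.** *Let $F$ be real analytic on $(0,\infty)$, let $1^0$ and $2^0$ hold, and let $nb_n/\log n\to\infty$. Then there are polynomials $\varphi_n$, independent of $\lambda$, such that $T_n=\varphi_n(\widehat\lambda_n)$ satisfies* (1) *for every $\lambda$ as in $3^0$.*

*Proof.* We verify the hypothesis of Lemma 1 with $r=1/2$. Fix $L$. All bounds below are uniform over $\mathcal L_L$.

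The Chebyshev coefficients of $F$ on $J$ decrease geometrically [12, Theorem 8.1]. Thus there are $\gamma>0$ and an elliptic region $G$, with foci at the ends of $J$, on which $F=\sum_kp_k$ with real $p_k\in\mathcal P_k$ and $\|p_k\|_G\le Ce^{-\gamma k}$. Put

$$d=\lceil\gamma^{-1}\log n\rceil,\qquad P=\sum_{k\le d}p_k,\qquad\varphi=A^{-1}P.$$

Since $d=o(M)$, we have $Ck^2/M\le\gamma k/2$ for $k\le d$. Applying Lemma 2 to each $p_k$ separately gives

$$\|P-F\|_G\le\frac Cn,\qquad\|\varphi-F\|_G\le\frac Cn+\frac CM\sum_kk^2e^{-\gamma k/2}\le\frac CM.\tag{7}$$

We first bound the variance. Fix $x\in I$ and write

$$X=\widehat\lambda_n(x),\quad\mu=\lambda(x),\quad\chi(y)=\varphi(y)-F(\mu)-F'(\mu)(y-\mu),$$

so that $R(x)=\chi(X)$. By (7) and (5), for some fixed $\eta>0$,

$$|\chi(y)|\le C\big(M^{-1}+(y-\mu)^2\big)\ \text{ if }|y-\mu|\le\eta,\qquad|\chi(y)|\le Ce^{Cd|y-\mu|}\ \text{ for all real }y.$$

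The bounds on $w$ give $\mathbf E\,e^{s(X-\mathbf EX)}\le e^{Cs^2/M}$ for real $|s|\le M$. With (3), this yields $\mathbf E(X-\mu)^4\le C(M^{-2}+b^8)$. It also yields, for a small fixed $\theta>0$,

$$\mathbf E\big[e^{2Cd|X-\mu|};\,|X-\mu|>\eta\big]\le e^{-\theta\eta M}\,\mathbf E\,e^{2\theta M|X-\mu|}\le e^{-\theta\eta M/2}.$$

The same argument applies under the constant function $\mu$, where $X$ is unbiased. Hence

$$\mathbf E\,\chi^2(X)\le C(M^{-2}+b^8),\qquad\mathbf E_\mu\,\chi^2(X)\le CM^{-2}.\tag{8}$$

So the variance term of $\varepsilon_n$ is $o(n^{-1/2})$.

Turning to the bias, we claim that

$$\mathbf E\,R(x)=\mathbf E_\mu\,\chi(X)+o(n^{-1/2})=(A_x\varphi-F)(\lambda(x))+o(n^{-1/2}).\tag{9}$$

If $nb^3>1$, both expectations are $O(n^{-2/3})$ by (8). If $nb^3\le1$, let $\ell$ be the likelihood ratio of $\lambda$ to $\mu$ for the observations in the window. Then

$$\mathbf E_\mu(\ell-1)^2=\exp\Big(\sum_{|x_i-x|<b}\frac{(\lambda(x_i)-\mu)^2}\mu\Big)-1\le CMb^2.$$

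By (8) and the Cauchy–Schwarz inequality, the two expectations differ by at most $Cb/\sqrt M=C\sqrt{b/n}$. This proves (9).

Lemma 2 gives $\|A_x\varphi-F\|_G\le Ce^{Cd^2/M}=n^{o(1)}$. By Cauchy's estimate, a bound of the same form holds for the derivative of $A_x\varphi-F$ on $J$. Divide $[a,t]$ into cells of length $1/n$ and one shorter piece. In the integral of $(A_x\varphi-F)(\lambda(x))$, discard that piece and replace $\lambda(x)$ on each cell by its value at the left end. The total error is at most $n^{-1+o(1)}$.

By periodicity, each cell average is now a value of $A\varphi-F=P-F$, which is $O(1/n)$ by (7). Thus the bias term of $\varepsilon_n$ is also $o(n^{-1/2})$. □

The converse rests on the next lemma. Its proof combines the stopping argument of Hoffmann-Jørgensen [6] with a version of the Chapman–Robbins inequality [4] for overlapping windows and a complex parameter.

**Lemma 3.** *Let $T_n$ be local estimates and $0<r\le1/2$. Let $n$ run through a sequence along which $M=O(\log n)$, and put $m=\lceil2M\rceil+1$. There are entire functions $g_n$, independent of $\mu$, with the following property. If $\|\Delta_n\|=O_P(n^{-r})$ under $\lambda\equiv\mu$, then for $n\ge n_0(\mu)$*

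$$|g_n(\mu)-F(\mu)|\le n^{-r}\log^3n,\tag{10}$$

$$|g_n(z)|\le n^{1/2-r}(\log^3n)\exp\Big(\frac{m|z-\mu|^2}{2\mu}\Big),\qquad z\in\mathbb C.\tag{11}$$

*Proof.* Number the cells $[(i-1)/n,i/n]$ contained in $I$ from $1$ to $N$, so that $N\asymp n$. Let $Z_j$ be the average of $T_n$ over the $j$th cell. After a shift of the indices of the observations, $Z_j$ is a function of $Y_j,\dots,Y_{j+m-1}$. Put

$$B=n^{1-r}\log n,\qquad Z_j'=Z_j\mathbf 1\{|Z_j|\le2B\},$$

$$g_n(z)=\frac1N\sum_{j=1}^N\ \sum_{y_1,\dots,y_m\ge0}Z_j'(y_1,\dots,y_m)\prod_{i=1}^m\frac{e^{-z}z^{y_i}}{y_i!}.$$

The function $g_n$ is entire because the $Z_j'$ are bounded.

Fix $\mu$ as in the statement and put $S_k=\sum_{j\le k}(Z_j'-F(\mu))$. For large $n$ we have $|F(\mu)|\le B$, so the summands are bounded by $3B$. The event $2n\|\Delta_n\|\le B$ has probability tending to one, and on it no $Z_j$ is truncated. Hence, for large $n$,

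$$\mathbf P\Big\{\max_{0\le k<l\le N}|S_l-S_k|>B\Big\}\le\frac12.$$

Let $S^*=\max_k|S_k|$ and $y\ge0$. The event that $|S_j|$ first exceeds $y$ at $j=k$ is determined by $Y_1,\dots,Y_{k+m-1}$. It is therefore independent of the family $Z_j'$, $j\ge k+m$. On this event $|S_l|\le y+3mB$ for all $l\le k+m-1$. Summing over $k$ gives

$$\mathbf P\{S^*>y+(3m+1)B\}\le\tfrac12\,\mathbf P\{S^*>y\}.$$

By iteration,

$$\mathbf E_\mu S_N^2\le Cm^2B^2.\tag{12}$$

Since $g_n(\mu)-F(\mu)=\mathbf E_\mu S_N/N$, we obtain (10).

Now put $\ell_i=e^{\mu-z}(z/\mu)^{Y_i}$ for $i\ge1$, and $\ell_i=1$ for $i\le0$. Then $\mathbf E_\mu\ell_i=1$ and $\mathbf E_\mu|\ell_i|^2\le e^{|z-\mu|^2/\mu}$. The variables

$$\xi_k=\ell_{k-m+1}\cdots\ell_{k-1}(\ell_k-1),\qquad1\le k\le N+m-1,$$

are martingale differences with $\mathbf E_\mu|\xi_k|^2\le e^{m|z-\mu|^2/\mu}$. By independence, $\mathbf E_\mu Z_j'\xi_k=0$ unless $j\le k\le j+m-1$. For those $k$ it equals $\mathbf E_\mu Z_j'\ell_j\cdots\ell_{k-1}(\ell_k-1)$. The sum over $k$ telescopes to $\mathbf E_\mu Z_j'(\ell_j\cdots\ell_{j+m-1}-1)$. Therefore

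$$N\big(g_n(z)-g_n(\mu)\big)=\mathbf E_\mu\Big[S_N\sum_k\xi_k\Big].$$

The Cauchy–Schwarz inequality and (12) give

$$|g_n(z)-g_n(\mu)|\le CmBn^{-1/2}e^{m|z-\mu|^2/(2\mu)},$$

and (11) follows. □

We shall use the following form of the two-constants theorem (see [10]). Let $u_n$ be subharmonic near the closure of a bounded plane domain and uniformly bounded above on that closure. Let $\omega_\zeta$ be harmonic measure at an interior point $\zeta$. Then $u_n(\zeta)\le\int u_n\,d\omega_\zeta$, and Fatou's lemma gives

$$\limsup u_n(\zeta)\le\int\limsup u_n\,d\omega_\zeta.\tag{13}$$

**Theorem 2.** *Let $F(\lambda)=2\sqrt\lambda$, and let $T_n$ be arbitrary local estimates.*

(a) *If $\liminf nb_n/\log n<\infty$, then for every $r>0$ and $\varepsilon>0$ the relation $\|\Delta_n\|=O_P(n^{-r})$ fails for some constant $\lambda\in(0,\varepsilon)$.*

(b) *If $\liminf nb_n/\log n=0$, then $\|\Delta_n\|=O_P(n^{-1/2})$ fails for almost every constant $\lambda>0$.*

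*Proof.* We may assume $r\le1/2$ in (a), and we take $r=1/2$ in (b). Pass to a subsequence realizing the lower limit, take $g_n$ from Lemma 3, and put

$$u_n(\zeta)=\frac{\log|g_n(\zeta^2)-2\zeta|}{\log n},\qquad u=\limsup u_n.$$

For $\zeta>0$, the numbers $u(\zeta)$ and $u(-\zeta)$ cannot both be negative. Otherwise $g_n(\zeta^2)$ would tend both to $2\zeta$ and to $-2\zeta$.

(a) Suppose the relation holds for all constants in $(0,\varepsilon)$. By (10), $u\le-r$ on $(0,\sqrt\varepsilon)$. By (11), used with one fixed $\mu$, we have $u_n\le C$ on the disc $|\zeta|\le\sqrt\varepsilon$. Apply (13) to the open disc slit along $[0,\sqrt\varepsilon)$. The harmonic measure of the slit at $-\zeta$ tends to one as $\zeta\downarrow0$. So $u(-\zeta)<0$ for small $\zeta>0$, a contradiction.

(b) The set of constants $\mu$ for which the relation holds is Borel, because each probability $\mathbf P_\mu\{\sqrt n\|\Delta_n\|>c\}$ is Borel in $\mu$. Suppose this set has positive measure. Choose a compact set $\Sigma\subset(0,\infty)$ of positive length whose squares belong to it, and an open disc centered at zero containing $\Sigma$.

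By (10), $u\le-1/2$ on $\Sigma$. By (11) and $m=o(\log n)$, we have $u_n\le o(1)$ uniformly on the closed disc. The set $\Sigma$ has positive capacity, and hence positive harmonic measure in the disc with $\Sigma$ removed. Thus (13) gives $u(-\zeta)<0$ for $\zeta\in\Sigma$, again a contradiction. □

Theorems 1 and 2(a) together answer the question posed at the beginning.

**Corollary 1.** *Under $1^0$ and $2^0$, the following statements are equivalent.*

(i) $nb_n/\log n\to\infty$.

(ii) *There are functions $\varphi_n$, independent of $\lambda$, such that for every $\lambda$ as in $3^0$*

$$\sqrt n\int_a^t\Big[\varphi_n(\widehat\lambda_n(x))-2\sqrt{\lambda(x)}\Big]dx\xrightarrow{d}W(t-a)\quad\text{in }C(I).$$

(iii) *There are local estimates of $2\sqrt\lambda$ and a number $r>0$ such that $\|\Delta_n\|=O_P(n^{-r})$ for all constant $\lambda>0$.*

We now consider windows containing a logarithmic number of observations. For $h>0$ let

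$$\Pi_h=\{z\in\mathbb C:|\operatorname{Im}\sqrt z|<h\}.$$

This is the interior of a parabola with focus $0$ and vertex $-h^2$. Let $h(F)\in[0,\infty]$ be the supremum of those $h$ for which $F$ extends holomorphically to $\Pi_h$, with $h(F)=0$ if there are none.

**Theorem 3.** *Let $nb_n/\log n\to\kappa\in(0,\infty)$, let $F:(0,\infty)\to\mathbb R$ be any function, and let $0<r\le1/2$.*

(a) *If some local estimates satisfy $\|\Delta_n\|=O_P(n^{-r})$ for every constant $\lambda>0$, then $r\le h(F)\sqrt{8\kappa}$.*

(b) *Let $r<h(F)\sqrt{8\kappa}$, let $K$ be uniform on $(-1,1)$, and let $2nb_n$ be an integer. Then there are polynomials $\varphi_n$, independent of $\lambda$, such that $T_n=\varphi_n(\widehat\lambda_n)$ satisfies $\|\Delta_n\|=O_P(n^{-r})$ for every $\lambda$ as in $3^0$. If $r=1/2$, it also satisfies* (1).

Rounding $2nb_n$ down preserves both locality and $\kappa$. So the integrality assumption does not restrict the rates available to local estimates.

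*Proof.* (a) Take $g_n$ from Lemma 3, write $y=\operatorname{Im}\zeta$, and put

$$u_k(\zeta)=\frac{\log|g_{2^{k+1}}(\zeta^2)-g_{2^k}(\zeta^2)|}{\log2^k},\qquad u=\limsup u_k.$$

By (11) with $\mu=1$, the $u_k$ are locally uniformly bounded above. By (10), $u\le-r$ on $\mathbb R\setminus\{0\}$. For $\zeta\ne0$ we use (11) with $\mu=|\zeta|^2$. Since $|\zeta^2-\mu|^2/(2\mu)=2y^2$ and $m\sim2\kappa\log n$, this gives

$$u(\zeta)\le\tfrac12-r+4\kappa y^2.$$

In particular, $u(\zeta)\le1-r$ when $\zeta\neq0$ and $|y|\le y_0=(8\kappa)^{-1/2}$.

Apply (13) to the rectangles $|\operatorname{Re}\zeta|<s$, $0<y<y_0$, and let $s\to\infty$. The harmonic measure of the lower side tends to $1-y/y_0$. As $u$ is even, we obtain

$$u(\zeta)\le-r+|y|/y_0,\qquad|y|<y_0,\ \zeta\ne0.$$

Take a closed disc inside the strip $|y|<ry_0$. For some $c>0$ we have $u\le-c$ almost everywhere on its boundary circle. By the Poisson formula, on the concentric disc of half the radius $u_k+c$ is at most three times the mean of $(u_k+c)^+$ over that circle. This mean tends to zero by bounded convergence.

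Hence the differences $g_{2^{k+1}}(\zeta^2)-g_{2^k}(\zeta^2)$ are geometrically small, locally uniformly in the strip. Thus $g_{2^k}$ converges to a holomorphic function on $\Pi_{ry_0}$. By (10), this function equals $F$ on $(0,\infty)$. So $h(F)\ge ry_0$.

(b) We verify the hypothesis of Lemma 1. Fix $L$, and from here on let $m=2nb_n$. For all but finitely many $x\in I$, the variable $X=\widehat\lambda_n(x)$ is such that $mX$ is Poisson with mean $m\mu$, where $\mu=\mathbf E\,\widehat\lambda_n(x)\in J$.

For a polynomial $p$, obtain $p^*$ by replacing each power $z^j$ with $\prod_{i=0}^{j-1}(z-i/m)$. Comparing coefficients in

$$\mathbf E\big[(1+s/m)^{mX}(1+t/m)^{mX}\big]=e^{\mu(s+t)+\mu st/m}$$

gives $\mathbf E\,p^*(X)=p(\mu)$ and $\mathbf E\,p^*(X)^2=\sum_{j\ge0}p^{(j)}(\mu)^2(\mu/m)^j/j!$. Consequently

$$\operatorname{Var}\big[p^*(X)-p'(\mu)X\big]=\sum_{j\ge2}\frac{p^{(j)}(\mu)^2}{j!}\Big(\frac\mu m\Big)^j.\tag{14}$$

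Choose $\rho$ with $r<\rho<h(F)\sqrt{8\kappa}$. For $Q>L$ put $\beta=\rho/\sqrt{2\kappa(Q-L)}$. On the elliptic region $\{z=Q\sin^2(\theta/2):|\operatorname{Im}\theta|\le\beta\}$ we have

$$|\operatorname{Im}\sqrt z|\le\sqrt Q\,\sinh(\beta/2).$$

The right side tends to $\rho/\sqrt{8\kappa}<h(F)$ as $Q\to\infty$. Fix $Q$ so large that $F$ is holomorphic near this region. Then $F=\sum_ka_k\pi_k$, where $\pi_k(z)=\cos k\theta$ are the Chebyshev polynomials of $[0,Q]$ and $|a_k|\le Ce^{-\beta k}$ [12, Theorem 8.1]. Put

$$d=\big\lfloor\sqrt{(Q-L)m\log n}\big\rfloor,\qquad P=\sum_{k\le d}a_k\pi_k,\qquad\varphi=P^*.$$

Since $\beta d\sim\rho\log n$, we have $|P-F|\le n^{-\rho+o(1)}$ and $P'\to F'$, uniformly on $J$. Together with (3) and $\mathbf E\,\varphi(X)=P(\mu)$, this shows that the bias term of $\varepsilon_n$ is $o(n^{-r})$.

For the variance, write $\theta=\alpha+i\tau$ and $c=1-2\mu/Q$. We have $\cos\theta=1-2z/Q$ and

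$$|\cos\theta-c|^2=(\cos\alpha-c\cosh\tau)^2+(1-c^2)\sinh^2\tau.$$

Hence $|\tau|\le|z-\mu|/\sqrt{\mu(Q-\mu)}$, and for all complex $z$

$$|\pi_k(z)|\le e^{\sigma|z-\mu|},\qquad\sigma=\frac{k}{\sqrt{\mu(Q-\mu)}}.$$

For $j,k\ge1$, Cauchy's estimate on the circle of radius $j/\sigma$ about $\mu$ gives

$$|\pi_k^{(j)}(\mu)|\le j!\,(e\sigma/j)^j\le e\sqrt j\,\sigma^j.$$

For $p=\pi_k$, the right side of (14) is therefore at most $e^2v^2e^v$, where $v=k^2/(m(Q-\mu))$. For $k\le d$ we have $v\le(k/d)\log n$. The triangle inequality in $L^2$ now yields

$$\Big(\operatorname{Var}\big[\varphi(X)-P'(\mu)X\big]\Big)^{1/2}\le\frac Cm\sum_{k\le d}k^2\exp\Big\{k\Big(\frac{\log n}{2d}-\beta\Big)\Big\}.$$

Here $(\log n)/(2d)\to\beta/(2\rho)$. If $\rho>1/2$, the sum is bounded. If $\rho\le1/2$, it is at most $n^{1/2-\rho+o(1)}$. In both cases the right side, multiplied by $\sqrt b=\sqrt{m/(2n)}$, is $o(n^{-r})$.

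Finally, replacing $P'(\mu)$ by $F'(\lambda(x))$ changes the standard deviation by $o(m^{-1/2})$, which contributes $o(n^{-1/2})$ to $\varepsilon_n$. All these bounds are uniform over $\mathcal L_L$, so Lemma 1 applies. □

**Remark 1.** When $0<h(F)<\infty$, Theorem 3 places the threshold for (1), among local estimates, at

$$nb_n\sim\frac{\log n}{32\,h(F)^2}.$$

For $F(\lambda)=\log(c+\lambda)$ and $F(\lambda)=2\sqrt{c+\lambda}$ with $c>0$, we have $h(F)=\sqrt c$, so the threshold is $(\log n)/(32c)$. The constant diverges as $c\downarrow0$, in agreement with Corollary 1. At $32\kappa h(F)^2=1$ every exponent below $1/2$ is attainable, but the theorem does not decide whether (1) is. We also do not claim that nonuniform kernels attain the constant.

Since the transformation does not involve $\lambda$, Theorem 1 and the continuous mapping theorem give a confidence band of known width.

**Corollary 2.** *Let $1^0$–$3^0$ hold, let $nb_n/\log n\to\infty$, and let $\varphi_n$ be as in Corollary* 1(ii). *For $0<\alpha<1$ define $c_\alpha$ by $\mathbf P\{\max_{[0,1]}|W|>c_\alpha\}=\alpha$. Then*

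$$\mathbf P\Big\{\max_{t\in I}\Big|\int_a^t\varphi_n(\widehat\lambda_n(x))\,dx-2\int_a^t\sqrt{\lambda(x)}\,dx\Big|\le c_\alpha\sqrt{\frac{1-2a}n}\Big\}\longrightarrow1-\alpha.$$

**Remark 2.** If a range $[1/L,L]$ for $\lambda$ is known, the diagonal choice in Lemma 1 is unnecessary. The polynomial of Theorem 1 is then found from the triangular linear system $A\varphi=P$, which has $O(\log n)$ unknowns.
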